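\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{rem}{\sc Remark}[section]
\newenvironment{remark}{\begin{rem}\rm}{\end{rem}}
\def\E{\mathrm E}\def\d{\mathrm d}\def\e{\mathrm e}\def\i{\mathrm i}
\def\Var{\mathrm{Var}}\def\sech{\operatorname{sech}}\def\Re{\operatorname{Re}}
\def\F{\mathcal F}\def\qed{\hfill$\Box$\medskip}

\title{Minimax estimation of the mixture density near the unit root in a disaggregation scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the mixture density of a random coefficient AR(1) model can be recovered at a point $x$ from $n$ values of the Gaussian aggregated process. The density has the semiparametric long memory form, with a factor of integer Sobolev smoothness $s$, and $x$ is bounded away from $-1$. When $n(1-x)^{2s}\to\infty$, we find the minimax risk with its exact constant, whether or not the memory parameter $d$ is known. Closer to the unit root the risk has order $n^{-1+1/(2s)}$ for known $d$. The Gegenbauer estimator studied by Celov, Leipus and Philippe (2010) loses at least an explicit factor at every fixed point, and its rate stays logarithmic at best near the unit root. Under a condition on the density at $-1$, we also prove a minimax version of their conjecture that $\alpha=1-2d$ is the best Gegenbauer parameter.
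\end{abstract}

\section{Introduction}

Many observed time series are sums over a large population of heterogeneous units. Granger (1980) showed that, when the units follow AR(1) equations with random coefficients, the aggregate may have long memory. This memory is produced by the units whose coefficients are close to one, so the neighborhood of the unit root is the most important part of the coefficient distribution.

Recovering the density of the coefficient, called the mixture density, from the aggregate is the {\em disaggregation problem}. Leipus et al.\ (2006) constructed a consistent estimator from a Gegenbauer expansion with a logarithmic number of terms. Celov, Leipus and Philippe (2010), cited below as CLP, proved that this estimator, centered at its mean, is asymptotically normal at a fixed point. Philippe et al.\ (2014) extended consistency to infinitely divisible aggregates; see also the survey by Leipus et al.\ (2013). We know of no published lower bound for the problem. The simulation study in CLP raises two further matters. It stresses the behavior of the estimator near $x=1$, and it leaves open the conjecture that the Gegenbauer parameter should be $\alpha=1-2d$, where $d$ is the memory parameter.

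Our objective is to determine the {\em best possible accuracy} at a point $x$ which may approach the unit root, over classes of integer Sobolev smoothness $s$. The answer is governed by $n(1-x^2)^{2s}$. As long as this quantity tends to infinity, we obtain the exact asymptotics of the minimax risk, which passes from a logarithmic to a polynomial rate. When it is bounded, we obtain the order of the risk, assuming for unknown $d$ that $1-x$ is at least a power of $1/n$. These bounds measure how much the Gegenbauer estimator can be improved. We also justify the choice $\alpha=1-2d$ in terms of maximal risk, for densities which have equal exponents at $\pm1$ or vanish fast enough at $-1$.

The closest results concern independent data. Roueff and Ryd\'en (2005) and Rebafka and Roueff (2015) proved optimality of polynomial estimators of mixing densities. Exact constants in deconvolution with dominating bias are due to Efromovich (1997) and Butucea and Tsybakov (2008), and we follow their idea of perturbing beyond a critical frequency. Belomestny and Goldenshluger (2020) found that, under multiplicative errors, the rates at the origin and away from it differ. In our problem the data are strongly dependent, the point moves between the two regimes, and the exponent at the boundary may be unknown.

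Section~\ref{s:2} introduces the model and states the main result. Section~\ref{s:3} represents the aggregated spectrum as a convolution. The main result is proved in Section~\ref{s:4}, and the Gegenbauer estimator is examined in Section~\ref{s:5}. The remaining proofs are collected in two appendices.

\section{Preliminaries and the main result}\label{s:2}

Take independent copies of the stationary process $Y_t=aY_{t-1}+\varepsilon_t$. Here the noise is i.i.d.\ with mean zero and variance $\sigma^2_\varepsilon$, and $a$ is independent of it, with density $\varphi$ on $(-1,1)$. If $\int\varphi(y)(1-y^2)^{-1}\d y<\infty$, the normalized sums of the copies converge to a centered stationary Gaussian process $X_t$ (Oppenheim and Viano, 2004), with covariance and spectral density
\begin{equation}\label{e:cov}
\sigma(j)=\sigma_\varepsilon^2\int_{-1}^1\frac{y^{|j|}\varphi(y)}{1-y^2}\,\d y,\qquad
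f(\lambda)=\frac{\sigma_\varepsilon^2}{2\pi}\int_{-1}^1\frac{\varphi(y)}{|1-y\e^{\i\lambda}|^2}\,\d y.
\end{equation}
We observe $X_1,\dots,X_n$. Put
\[
\hat\sigma_n(j)=\frac1n\sum_{t=1}^{n-j}X_tX_{t+j},\quad
\hat\sigma^2=\hat\sigma_n(0)-\hat\sigma_n(2),\quad
I_n(\lambda)=\frac1{2\pi n}\Big|\sum_{t=1}^nX_t\e^{\i t\lambda}\Big|^2 .
\]
Let $G_k(x)=\sum_jg_{k,j}x^j$ be the orthonormal polynomials for the weight $(1-x^2)^\alpha$, $\alpha>-1$. The Gegenbauer estimator is
\begin{equation}\label{e:geg}
\hat\varphi_n(x)=\frac{(1-x^2)^\alpha}{\hat\sigma^2}\sum_{k=0}^{K_n}\hat\zeta_kG_k(x),\qquad
\hat\zeta_k=\sum_{j=0}^kg_{k,j}\big(\hat\sigma_n(j)-\hat\sigma_n(j+2)\big),
\end{equation}
where $K_n=[\gamma\log n]$. CLP require $0<\gamma<\gamma_*:=(2\log(1+\sqrt2))^{-1}$.

Fix an integer $s\ge1$, numbers $L,q>0$ and an interval $D=[d_-,d_+]\subset(0,1/2)$. We say that $d$ is {\em known} if $d_-=d_+$, and {\em unknown} otherwise. Set
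\[
w_d(x)=(1-x)^{1-2d}(1+x)^q,\qquad c_d=\Big(\int_{-1}^1w_d\Big)^{-1},\qquad V_s=\frac1{\pi(2s-1)},
\]
and fix $0<\kappa<\min_Dc_d$. We use the following quantitative form of Assumption B of CLP.
\medskip

\noindent{\sc Assumption S}\ \ The probability density $\varphi$ equals $w_d\psi$, where $\psi$ belongs to the Sobolev space $H^s(-1,1)$, $\|\psi^{(s)}\|_{L^2}\le L$ and $\psi(1)\ge\kappa$.
\medskip

Denote this class by $\F_d$. Since $\varphi$ vanishes at the unit root, we measure errors on the scale of $w_d$:
\[
R(T;x)=\sup_{d\in D,\ \varphi\in\F_d,\ \sigma_\varepsilon>0}\E\Big(\frac{T-\varphi(x)}{w_d(x)}\Big)^2,\qquad R_n(x)=\inf_TR(T;x).
\]
The infimum is over all measurable functions of $X_1,\dots,X_n$.

\begin{theorem}\label{t:main}
Let $x_*\le x_n<1$ with some $x_*>-1$, and put $N_n=n(1-x_n^2)^{2s}$.

\noindent(i) If $N_n\to\infty$, then, for both known and unknown $d$,
\begin{equation}\label{e:main}
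R_n(x_n)\sim\frac{L^2}{\pi(2s-1)}\Big(\frac{\pi(1-x_n^2)}{2\log N_n}\Big)^{2s-1}.
\end{equation}
(ii) If $N_n$ is bounded and $d$ is known, then $R_n(x_n)\asymp n^{-1+1/(2s)}$.
\smallskip

\noindent(iii) If $N_n$ is bounded, $d$ is unknown and $|\log(1-x_n)|=O(\log n)$, then
\[
R_n(x_n)\asymp n^{-1+1/(2s)}(1+\log^2N_n).
\]
The lower bounds remain true if it is known that $\sigma_\varepsilon=1$.
\end{theorem}

The theorem is proved in Section~\ref{s:4}. The estimators attaining these bounds are explicit. They depend on $s$ and $D$, but not on $L$, $q$ or $\kappa$.

\begin{remark}
At a fixed point the risk has order $(\log n)^{1-2s}$. At $x_n=1-n^{-\beta}$ with $0<\beta<1/(2s)$, it has order $(n^\beta\log n)^{1-2s}$. The rate in (ii) is the classical pointwise rate for a Sobolev density under {\em direct} observation. Not knowing $d$ changes the order only if $1-x_n=o(n^{-1/(2s)})$ along a subsequence. The proof also shows that $n^{-1+1/(2s)}$ is the minimax order of the mean squared error for an unknown $d$ itself.
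\end{remark}

\begin{remark}
The proof limits any attempt to center the limit theorem of CLP at $\varphi(x)$. Fix $x$, let $\sigma_\varepsilon=1$, and suppose that $(T_n-\varphi(x))/v_n(\varphi)$ tends to ${\rm N}(0,1)$ uniformly on $\F_d$, for some estimators $T_n$ and numbers $v_n(\varphi)>0$. Section~\ref{s:4} gives densities $\varphi_\pm$ whose laws merge in total variation, with $\varphi_+(x)-\varphi_-(x)\asymp(\log n)^{1/2-s}$. The probability of $\{T_n\le\varphi_+(x)\}$ then tends to $1/2$ under both. Hence $(\log n)^{s-1/2}\sup_\varphi v_n(\varphi)\to\infty$.
\end{remark}

All estimators in our upper bounds are invariant under rescaling of the data, so from now on $\sigma_\varepsilon=1$. We write $b=1-2d$ and $B=\{1-2d:d\in D\}\subset(0,1)$. The $L^p$ norm of a random variable is $\|\cdot\|_p$. Positive constants $c,C$ and all $O$, $o$ terms are uniform in $d\in D$ and $\varphi\in\F_d$, and $n$ is always sufficiently large.

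\section{Convolution representation of the aggregated spectrum}\label{s:3}

Introduce the variables
\[
x(u)=\tanh\frac u2,\qquad r=\e^{-u}=\frac{1-x}{1+x},\qquad v(\lambda)=\log\cot\frac{|\lambda|}2 .
\]
Then $|\sin\lambda|=\sech v=|\d\lambda/\d v|$. Put
\[
\Phi(u)=\varphi(x(u)),\quad W(u)=w_d(x(u))=\frac{2^{b+q}r^b}{(1+r)^{b+q}},\quad J(u)=x'(u)=\frac{1-x^2}2 .
\]
Every derivative of positive order of $\log W$ and $\log J$ is bounded on $\bf R$. For $u$ bounded from below, $W\asymp r^b$ and $J\asymp r$.

Call $H$ a {\em kernel of size $A$} if it is entire, real on $\bf R$, and $|H(t+\i y)|\le A\e^{-t^2}$ for $t\in\bf R$, $|y|\le\pi/2$. The inversion in the next proposition is classical for relaxation spectra (Fuoss and Kirkwood, 1941).

\begin{proposition}\label{p:conv}
We have
\begin{equation}\label{e:conv}
f(\lambda)|\sin\lambda|=\frac1{4\pi}(\Phi*\sech)(v(\lambda)).
\end{equation}
If $H$ is a kernel and $\eta_{H,u_0}(\lambda)=2\Re H(v(\lambda)-u_0+\i\pi/2)$, then
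\[
\int_{-\pi}^\pi\eta_{H,u_0}(\lambda)f(\lambda)\,\d\lambda=\int H(t)\Phi(u_0+t)\,\d t .
\]
\end{proposition}

\noindent{\sc Proof.} Substituting $|1-x\e^{\i\lambda}|^2=(1+x)^2\cos^2(\lambda/2)(\e^{-2u}+\e^{-2v})$ and $(1+x)^{-2}\d x=\e^{-u}\d u/2$ in (\ref{e:cov}) gives (\ref{e:conv}). Integrating $H(z)/\sinh(z-t)$ around the strip $|{\rm Im}\,z|\le\pi/2$ gives
\[
H(t)=\frac1\pi\int\Re H(v+\i\pi/2)\sech(v-t)\,\d v .
\]
The second claim follows by Fubini's theorem. \qed

We next separate from $\Phi$ its expansion at the unit root.

\begin{lemma}\label{l:exp}
For $\varphi\in\F_d$ we have $\Phi(u)=\sum_{j=0}^{s-1}a_jr^{b+j}+S(u)$, where $a_0\ge\kappa$, $|a_j|\le C$ and, on the whole real line,
\[
S^{(k)}(u)=O(r^{b+s-1/2})\ \ (k<s),\qquad S^{(s)}(u)=WJ^s\psi^{(s)}(x(u))+O(r^{b+s-1/2}).
\]
\end{lemma}

\noindent{\sc Proof.} The function $\psi$ differs from its Taylor polynomial of degree $s-1$ by $O(1)$, and $\int w_d|\psi|=1$. Hence $\psi,\dots,\psi^{(s-1)}$ are uniformly bounded. Write $\Phi=r^b\chi(r)$. Then
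\[
\chi^{(s)}(r)=r^{-b}W\,(\d x/\d r)^s\,\psi^{(s)}(x)+O((1+r)^{-s}),
\]
which is bounded in $L^2(0,\infty)$. Let $a_j$ be the Taylor coefficients of $\chi$ at zero, so that $a_0=2^{b+q}\psi(1)$. By the Cauchy--Schwarz inequality, the $k$th derivative of the Taylor remainder is $O(r^{s-k-1/2})$ for $k<s$. It remains to use $\d/\d u=-r\,\d/\d r$ and $r^s(1+r)^{-s}\le r^{s-1/2}$. \qed

\section{Proof of main result}\label{s:4}

Define $u_n$ by $x(u_n)=x_n$, and fix $u_*\le0$ with $x(u_*)\le x_*$. Put
\[
r_n=\e^{-u_n}\asymp1-x_n^2,\qquad h=n^{-1/(2s)},\qquad\epsilon_n=h^{s-1/2}=(nh)^{-1/2}.
\]
Let $\nu=0$ if $d$ is known and $\nu=1$ otherwise. Our estimators are built from the quadratic forms
\[
Q_n(H,u_0)=\int_{-\pi}^\pi\eta_{H,u_0}(\lambda)I_n(\lambda)\,\d\lambda .
\]
We need three lemmas, which are proved in Appendix~B. In them $p\ge1$ is fixed, $u_*\le u_0\le\log n$ and $r_0=\e^{-u_0}$.

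\begin{lemma}\label{l:Q}
(i) For a kernel $H$ of size $A$,
\[
\Big\|Q_n(H,u_0)-\int H(t)\Phi(u_0+t)\d t\Big\|_p\le CAr_0^b(nr_0)^{-1/2}.
\]
(ii) If $\eta$ is real and even and $|\eta(\lambda)|\le A|\sin\lambda|$, then $\|\int\eta(I_n-f)\|_p\le CAn^{-1/2}$.

\noindent(iii) $\|\hat\sigma^2-1\|_p+\|\hat\sigma^{-2}-1\|_p\le Cn^{-1/2}$.
\end{lemma}

\begin{lemma}\label{l:root}
There are statistics $\hat b\in B$ and $\hat a_0,\dots,\hat a_{s-1}$, homogeneous in the data of degrees $0$ and $2$ respectively, such that $\|\hat b-b\|_p\le C\epsilon_n$ and
\[
\|\hat a_jr^{\hat b+j}-a_jr^{b+j}\|_p\le C\epsilon_nr^b(r/h)^j\big(1+\nu|\log(r/h)|\big)
\]
whenever $r>0$ and $\nu|\log r|=O(\log n)$.
\end{lemma}

\begin{lemma}\label{l:tv}
Let $\varphi_0=c_dw_d$. Let $\tilde\varphi\ge0$ satisfy $\int\tilde\varphi(x)(1-x^2)^{-1}\d x<\infty$ and $m=\int\tilde\varphi>0$. Suppose that $\Delta(u)=(\tilde\varphi-\varphi_0)(x(u))$ obeys
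\begin{equation}\label{e:small}
|(\Delta*\sech)(u_0+t)|\le\theta r_0^b\min(\e^{3t/4},\e^{-3bt/4}),\qquad t\in\bf R.
\end{equation}
Then $|m-1|\le C\theta r_0^{1/2}$, and the laws of $(X_1,\dots,X_n)$ under $\varphi_0$ and $\tilde\varphi/m$ are within total variation distance $C\theta(nr_0)^{1/2}$.
\end{lemma}

We also use the two-point inequality. For laws $P_0,P_1$, numbers $t_0,t_1$ and any $T$,
\begin{equation}\label{e:two}
\max_i\E_i(T-t_i)^2\ge\tfrac14(t_1-t_0)^2\big(1-{\rm TV}(P_0,P_1)\big).
\end{equation}
It follows by integrating $(T-t_0)^2+(T-t_1)^2\ge(t_1-t_0)^2/2$ against $P_0\wedge P_1$.

Finally, let $\mathcal G$ be the set of real functions $g$ with $\|g^{(s)}\|_{L^2}<1$ whose Fourier transform $\hat g$ lies in $C_c^\infty({\bf R}\setminus[-1,1])$. By Plancherel's identity and $L^2$ duality,
\begin{equation}\label{e:V}
\sup_{g\in\mathcal G}g(0)^2=\frac1{2\pi}\int_{|\omega|>1}\omega^{-2s}\d\omega=V_s .
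\end{equation}

\noindent{\sc Proof of Theorem \ref{t:main}.}
{\em Lower bound in (i).} Fix $d\in D$ and $g\in\mathcal G$ with $g(0)>0$. Put $\Omega=\pi^{-1}\log N_n$ and $\delta_n=L(J(u_n)/\Omega)^{s-1/2}$. Define $\tilde\varphi_\pm$ by the perturbations
\[
\Delta_\pm(u_n+t)=\pm\delta_nW(u_n)\,\e^{-t^2}g(\Omega t).
\]
Because of the Gaussian factor, the functions $\tilde\psi_\pm=\tilde\varphi_\pm/w_d$ are smooth on $[-1,1]$ and tend to $c_d$ uniformly.

Apply $(\d/\d x)^s=(J^{-1}\d/\d u)^s$ to $\tilde\psi_\pm$. The term in which all derivatives fall on $g$ has squared $L^2(\d x)$ norm
\[
L^2\int\e^{-2t^2}\frac{(W^2J^{2s-1})(u_n)}{(W^2J^{2s-1})(u_n+t)}\,g^{(s)}(\Omega t)^2\,\Omega\,\d t\longrightarrow L^2\|g^{(s)}\|^2_{L^2}<L^2 .
\]
Here we used dominated convergence, since the ratio lies between $\e^{-C|t|}$ and $\e^{C|t|}$. The remaining terms have norm $O(\Omega^{-1})$.

Choose $\omega_0>1$ such that $\hat g=0$ on $[-\omega_0,\omega_0]$. On the real line $g=2\Re g_+$, where $g_+(z)=(2\pi)^{-1}\int_{\omega_0}^\infty\hat g(\omega)\e^{\i\omega z}\d\omega$. In the integral $\int\e^{-z^2}g_+(\Omega z)\sech(t-z)\d z$, move the contour to ${\rm Im}\,z=\pi/(2\omega_0)<\pi/2$. On this line $|g_+(\Omega z)|\le C\e^{-\pi\Omega/2}=CN_n^{-1/2}$. Therefore
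\[
|(\Delta_\pm*\sech)(u_n+t)|\le C\delta_nN_n^{-1/2}r_n^b\e^{-|t|}.
\]
Thus Lemma~\ref{l:tv} applies with $u_0=u_n$ and $\theta=C\delta_nN_n^{-1/2}$. We have
\[
\theta(nr_n)^{1/2}\le C\Omega^{1/2-s}\to0,\qquad m_\pm=1+o(\delta_n).
\]
So the densities $\varphi_\pm=\tilde\varphi_\pm/m_\pm$ belong to $\F_d$, their laws merge in total variation, and $(\varphi_+-\varphi_-)(x_n)\sim2\delta_ng(0)w_d(x_n)$. Now (\ref{e:two}) and (\ref{e:V}) give $R_n(x_n)\ge(1+o(1))V_s\delta_n^2$, which is the bound in (\ref{e:main}).
\medskip

{\em Upper bound in (i).} Now take $\Omega=\pi^{-1}(\log N_n-\sqrt{\log N_n})$ and define $\delta_n$ by the same formula. Set
\[
H(t)=\e^{-t^2}\frac{\sin\Omega t}{\pi t},\qquad
\mathcal E(z)=1-\int H(t)\e^{-zt}\d t=\frac1{2\sqrt\pi}\int_{|\omega|>\Omega}\e^{(z+\i\omega)^2/4}\d\omega .
\]
The kernel $H$ has size $C\Omega\e^{\pi\Omega/2}$, and $|\mathcal E|+|\mathcal E'|\le C\e^{-\Omega}$ on $[0,s]$. The estimator is $T=\tilde T/\hat\sigma^2$, where
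\[
\tilde T=Q_n(H,u_n)+\sum_{j<s}\hat a_jr_n^{\hat b+j}\mathcal E(\hat b+j).
\]
By Lemma~\ref{l:exp}, $\tilde T-\varphi(x_n)=A_1+A_2+A_3$, with
\begin{align*}
A_1&=Q_n(H,u_n)-\int H(t)\Phi(u_n+t)\d t,\\
A_2&=\sum_{j<s}\big(\hat a_jr_n^{\hat b+j}\mathcal E(\hat b+j)-a_jr_n^{b+j}\mathcal E(b+j)\big),\\
A_3&=\int H(t)S(u_n+t)\d t-S(u_n).
\end{align*}
Since $r_n\ge h$, Lemmas~\ref{l:Q} and~\ref{l:root} give
\[
\|A_1\|_4\le C\Omega\,\e^{-\sqrt{\log N_n}/2}\,r_n^{b+s-1/2},\qquad
\|A_2\|_4\le C\e^{-\Omega}r_n^{b+s-1/2}.
\]
Both bounds are $o(W(u_n)\delta_n)$.

To treat $A_3$, let $F(t)=\e^{-t^2}S(u_n+t)$, which belongs to $H^s({\bf R})$. Then
\[
-A_3=\frac1{2\pi}\int_{|\omega|>\Omega}\hat F(\omega)\d\omega=\Omega^{1-s}\int F^{(s)}(t)U(\Omega t)\,\d t,
\]
where $U$ is a fixed real function with $|\hat U(\omega)|=|\omega|^{-s}{\bf 1}_{\{|\omega|>1\}}$. In particular $\|U\|^2_{L^2}=V_s$. By Lemma~\ref{l:exp},
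\[
F^{(s)}(t)=\e^{-t^2}(WJ^s)(u_n+t)\,\psi^{(s)}(x(u_n+t))+O(r_n^{b+s-1/2}\e^{-t^2/2}).
\]
The last term contributes $o(W(u_n)\delta_n)$, because $\Omega^{1/2}|U(\Omega\,\cdot)|\to0$ weakly in $L^2$. Since $\int\psi^{(s)}(x(u))^2J(u)\d u\le L^2$, the first term contributes at most
\[
W(u_n)\delta_n\Big(\int\e^{-2t^2+C|t|}U(\Omega t)^2\,\Omega\,\d t\Big)^{1/2}\sim W(u_n)\delta_nV_s^{1/2}.
\]
Finally, $\|T-\tilde T\|_2\le\|\tilde T\|_4\|\hat\sigma^{-2}-1\|_4\le Cr_n^bn^{-1/2}$, and $n^{-1/2}\asymp r_n^sN_n^{-1/2}=o(\delta_n)$. This proves (i).
\medskip

{\em Upper bounds in (ii) and (iii).} Here $r_n/h\asymp N_n^{1/(2s)}$ is bounded. Take $T=\hat\sigma^{-2}\sum_{j<s}\hat a_jr_n^{\hat b+j}$. We have $|S(u_n)|\le Cr_n^b\epsilon_n$ and $n^{-1/2}\le\epsilon_n$. So Lemmas~\ref{l:Q}(iii) and~\ref{l:root} give
\[
\|T-\varphi(x_n)\|_2\le Cr_n^b\epsilon_n(1+\nu|\log N_n|).
\]
As $\epsilon_n^2=n^{-1+1/(2s)}$, this is the required bound.
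\medskip

{\em Lower bounds in (ii) and (iii).} For $\nu=1$ we change the exponent in a shrinking neighborhood of the singularity, as Giraitis et al.\ (1997) do for spectral densities. Let $r_0=C_0h$, where $C_0\ge1$ is so large that $y_n=(1-x_n)/r_0\le1/2$. Then $|\log y_n|\asymp1+|\log N_n|$. Let $0\le\chi\le1$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. With $d=d_+$, $y=(1-x)/r_0$ and $\epsilon=\tau\epsilon_n$, $0<\tau<1$, put
\[
\tilde\varphi(x)=\varphi_0(x)\exp\{\epsilon\chi(y)(\log y)^\nu\}.
\]
Then $\tilde\varphi=w_{d'}\tilde\psi$, where $d'=d-\nu\epsilon/2\in D$ and
\[
\tilde\psi=c_d\e^{\epsilon\chi(y)}\ \ (\nu=0),\qquad
\tilde\psi=c_dr_0^{-\epsilon}\e^{-\epsilon(1-\chi(y))\log y}\ \ (\nu=1).
\]
In both cases $\tilde\psi\to c_d$ uniformly and $|\tilde\psi^{(s)}|\le C\epsilon r_0^{-s}(1+y)^{-s}$. Hence $\|\tilde\psi^{(s)}\|_{L^2}\le C\tau$.

For $u_0=-\log r_0$ we have
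\[
|\Delta(u_0+t)|\le C\epsilon r_0^b(1+|t|)\e^{-bt}{\bf 1}_{\{t\ge-C\}}\le C\epsilon r_0^b\min(\e^{3t/4},\e^{-3bt/4}).
\]
Convolution with $\sech$ multiplies each of these two exponentials by a constant. So (\ref{e:small}) holds with $\theta=C\epsilon$, which gives $m=1+o(\epsilon)$ and a total variation distance of at most $C\tau$. Fix $\tau$ so small that $\varphi_1=\tilde\varphi/m\in\F_{d'}$ and this distance is at most $1/2$. Since $\nu\epsilon\log(1-x_n)\to0$,
\[
w_{d'}(x_n)\sim w_d(x_n),\qquad\varphi_1(x_n)/\varphi_0(x_n)-1\sim\epsilon(\log y_n)^\nu .
\]
Inequality (\ref{e:two}) completes the proof. \qed

\section{Efficiency of the Gegenbauer estimator}\label{s:5}

In this section $d$ is known. The estimator (\ref{e:geg}) has the form
\begin{equation}\label{e:lag}
T_n=\hat\sigma^{-2}\sum_{j=0}^{K_n+2}c_{n,j}\hat\sigma_n(j)
\end{equation}
with nonrandom coefficients depending on $x$. This form also covers other polynomial bases, tapered expansions, and a parameter $\alpha$ varying with $n$.

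\begin{theorem}\label{t:lag}
Let $K_n\to\infty$, $K_n+2<n$, and let $T_n$ be any estimator (\ref{e:lag}).

\noindent(i) For every fixed $x\in(-1,1)$,
\begin{equation}\label{e:lagb}
R(T_n;x)\ge(1+o(1))\frac{L^2}{\pi(2s-1)}\Big(\frac{\sqrt{1-x^2}}{K_n}\Big)^{2s-1}.
\end{equation}
(ii) There is $C$ such that, for all large $n$ and all $x\in(-1,1)$, $R(T_n;x)\ge K_n^{-C}$.

\noindent(iii) For the estimator (\ref{e:geg}) with fixed $\alpha$, $x$ and $\gamma>\gamma_*$, we have $R(\hat\varphi_n(x);x)\to\infty$.
\end{theorem}

\begin{theorem}\label{t:alpha}
Suppose that $q=1-2d$ or $q\ge s/2$, and let $0<\gamma<\gamma_*$. Put ${\rm MISE}_n(\alpha)=\sup_{\varphi\in\F_d}\E\int_{-1}^1(\hat\varphi_n-\varphi)^2$.

\noindent(i) For $\alpha=1-2d$, the estimator (\ref{e:geg}) attains (\ref{e:lagb}) with equality at every fixed $x$, and ${\rm MISE}_n(\alpha)=O(K_n^{-2s})$.

\noindent(ii) For every fixed $\alpha>-1/2$ other than $1-2d$ and $-2d$, ${\rm MISE}_n(\alpha)\ge cK_n^{-8+8d}$.
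\end{theorem}

Both theorems are proved in Appendix~A. Under the assumptions of Theorem~\ref{t:alpha}, the choice $\alpha=1-2d$ asymptotically minimizes the maximal risk at every fixed point. For $s\ge4$ it also beats, in the order of the maximal MISE, every other $\alpha>-1/2$ except possibly $-2d$. This is a minimax version of the conjecture of CLP. It says nothing about densities with interior jumps, some of which appear in their simulations.

By Theorems~\ref{t:main} and~\ref{t:lag}, for all fixed $\alpha>-1$, $\gamma>0$ and $x$,
\[
\liminf_{n\to\infty}\frac{R(\hat\varphi_n(x);x)}{R_n(x)}\ge\varrho(x)^{2s-1},\qquad
\varrho(x)=\frac{4\log(1+\sqrt2)}{\pi\sqrt{1-x^2}}>1 .
\]
In the setting of Theorem~\ref{t:alpha}(i), this bound is approached as $\gamma\uparrow\gamma_*$. The best tuned Gegenbauer estimator can then be improved by the factor $\varrho(x)^{2s-1}$ and by no more. Table~\ref{tab} gives this factor at the origin and at the two points examined in CLP. At $x_n=1-n^{-\beta}$, $\beta>0$, the possible improvement is a power of $n$, by Theorem~\ref{t:lag}(ii).

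\begin{table}[h]\centering
\begin{tabular}{cccc}\hline
 &$x=0$&$x=-0.5$&$x=0.96$\\\hline
$s=1$&1.12&1.30&4.01\\
$s=2$&1.41&2.18&64.4\\\hline
\end{tabular}
\caption{The factor $\varrho(x)^{2s-1}$.}\label{tab}
\end{table}

\section{Appendix A. Proofs of Theorems \ref{t:lag}--\ref{t:alpha}}

In both appendices we use two general facts. First, the norms $\|\cdot\|_p$, $1\le p<\infty$, are equivalent on polynomials of degree at most two in Gaussian variables, with constants depending only on the exponents (Janson, 1997, Theorem 5.10). Second, $2\pi f\ge1/4$ by (\ref{e:cov}), so the covariance matrix of the sample satisfies $\Sigma\ge I/4$.

Let $p_k$ be the orthonormal polynomials of a fixed Jacobi weight. They satisfy $\|p_k\|_{C^s[-1,1]}\le(k+2)^C$, by Szeg\H o (1975, Theorem 7.32.1) and Markov's inequality. The Christoffel--Darboux formula gives $p_0^2\le\sum_{j\le k}p_j^2\le p_{k+1}'p_k-p_k'p_{k+1}$. Therefore
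\begin{equation}\label{e:cd}
|p_k(x)|+|p_{k+1}(x)|\ge(k+2)^{-C},\qquad|x|\le1 .
\end{equation}

\noindent{\sc Proof of Theorem \ref{t:lag}.} Put $\ell=K_n+2$, and let $p_k$ correspond to the weight $\bar w=w_d/(1-y^2)$. Suppose that $\phi$ is orthogonal to $p_0,\dots,p_\ell$ in $L^2(\bar w)$, that $\|\phi^{(s)}\|_{L^2}\le L$, and that $\sup|\phi|\to0$. Then $\varphi_\pm=w_d(c_d\pm\phi)$ belong to $\F_d$ and have the same covariances at lags $0,\dots,\ell$. Hence $\E(\hat\sigma^2T_n)$ and $\E\hat\sigma^2$ do not depend on the sign, and
\[
2w_d(x)\phi(x)\,\E\hat\sigma^2=\E_-[\hat\sigma^2(T_n-\varphi_-(x))]-\E_+[\hat\sigma^2(T_n-\varphi_+(x))].
\]
The Cauchy--Schwarz inequality and Lemma~\ref{l:Q}(iii) yield, uniformly in $x$,
\[
R(T_n;x)\ge(1+o(1))\phi(x)^2 .
\]
Taking $\phi=\ell^{-C}p_{\ell+1}$ or $\phi=\ell^{-C}p_{\ell+2}$ with large $C$, and using (\ref{e:cd}), proves (ii).

For (i), write $x=\cos\vartheta_0$. Take $g\in\mathcal G$ and $\chi\in C_c^\infty(0,\pi)$ with $\chi(\vartheta_0)=1$, and put
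\[
\phi_0(\cos\vartheta)=L(\ell^{-1}\sin\vartheta_0)^{s-1/2}\chi(\vartheta)\,g(\ell(\vartheta-\vartheta_0)).
\]
As in Section~\ref{s:4}, $\|\phi_0^{(s)}\|_{L^2}\to L\|g^{(s)}\|_{L^2}<L$. The frequencies of $g(\ell\,\cdot)$ are at distance at least $c\ell$ from $[-\ell,\ell]$. For $k\le\ell$, $p_k(\cos\vartheta)$ is a cosine polynomial of degree at most $\ell$ with coefficients $O(\ell^C)$. The Fourier transform of $\chi(\vartheta)\bar w(\cos\vartheta)\sin\vartheta$ decays rapidly, so $\int\phi_0p_k\bar w=O(\ell^{-M})$ for every $M$, uniformly in $k\le\ell$. The projection of $\phi_0$ on $p_0,\dots,p_\ell$ is therefore smaller in $C^s$ than any power of $1/\ell$. Subtract it to obtain $\phi$. Then (\ref{e:V}) gives (\ref{e:lagb}).

For (iii), write $K=K_n$. We have
\[
\sum_jc_{n,j}z^j=(1-z^2)(1-x^2)^\alpha\,t_K\,\frac{G_{K+1}(z)G_K(x)-G_K(z)G_{K+1}(x)}{z-x},\qquad t_K\to\frac12 .
\]
One of $G_K(\i)$, $G_{K+1}(\i)$ is real and the other purely imaginary. Both have modulus $(1+\sqrt2)^{K+o(K)}$ (Szeg\H o, 1975, Theorem 8.21.7). Putting $z=\i$ and using (\ref{e:cd}), we get $\sum_jc_{n,j}^2\ge n^{\gamma/\gamma_*+o(1)}$. Since $\Sigma\ge I/4$, the quadratic form $Q=\hat\sigma^2\hat\varphi_n(x)$ has $\Var\,Q\ge cn^{-1}\sum_jc_{n,j}^2\to\infty$. The claim follows from $\|Q\|_2\le C\|Q\|_1\le C\|\hat\sigma^2\|_2\|\hat\varphi_n(x)\|_2$. \qed

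\noindent{\sc Proof of Theorem \ref{t:alpha}.} (i) Here $\alpha=b$. Put $\mu(y)=(1+y)^{q-b}$ and $\zeta=\mu\psi$, so that $\varphi=(1-y^2)^b\zeta$. The Gegenbauer coefficients of $\zeta$ are $\zeta_k=\int\varphi G_k$. We have
\[
\hat\zeta_k-\zeta_k=\int\eta_k(I_n-f),\qquad\eta_k(\lambda)=\Re[(1-\e^{2\i\lambda})G_k(\e^{\i\lambda})].
\]
The unit circle lies within the ellipse with foci $\pm1$ and sum of semiaxes $1+\sqrt2$. Bernstein's inequality gives $|G_k(\e^{\i\lambda})|\le(1+\sqrt2)^k\max_{[-1,1]}|G_k|$. By Lemma~\ref{l:Q} and $\gamma<\gamma_*$, it follows that $\|\hat\sigma^{-2}\hat\zeta_k-\zeta_k\|_2\le n^{-c}$ for $k\le K=K_n$. So only the truncation error matters.

Let $\tilde G_k$ be orthonormal for $\tilde w=(1-y^2)^{b+s}$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\tilde w)$. Rodrigues' formula and $s$ integrations by parts give, for $k\ge s$,
\[
\zeta_k=\beta_k^{-1}\langle\zeta^{(s)},\tilde G_{k-s}\rangle,\qquad\beta_k^2=\prod_{i=0}^{s-1}(k-i)(k+i+2b+1)\sim k^{2s}.
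\]
The boundary terms vanish, being $O((1-y)^{b+1}(1+y)^{q+1})$. Further, $|\zeta^{(s)}-\mu\psi^{(s)}|\le C\mu_1$, where $\mu_1=\sum_{i=1}^s|\mu^{(i)}|$. By the assumption on $q$, $\|\mu_1\|<\infty$ and $\mu^2\tilde w$ is continuous on $[-1,1]$. Thus $\sum_{k>K}\zeta_k^2=O(K^{-2s})$. Since $(1-y^2)^{2b}\le(1-y^2)^b$, this proves the MISE bound.

By Darboux's formula (Szeg\H o, 1975, Theorem 8.21.8), locally uniformly in $0<\vartheta<\pi$,
\[
G_k(\cos\vartheta)=\sqrt{2/\pi}\,(\sin\vartheta)^{-b-1/2}\cos\big(k\vartheta+(b+\tfrac12)(\vartheta-\tfrac\pi2)\big)+o(1).
\]
So the expansion of $\zeta$ converges locally uniformly. Its truncation error at $x$ is $\langle\zeta^{(s)},U_K\rangle$, where
\[
U_K=\sum_{k>K}\beta_k^{-1}G_k(x)\tilde G_{k-s},\qquad\|U_K\|^2\sim V_s(1-x^2)^{-b-1/2}K^{1-2s}.
\]
The recurrence coefficients of the $\tilde G_k$ tend to $1/2$, and $G_{k-1}(x)+G_{k+1}(x)-2xG_k(x)\to0$. Hence the coefficient of $\tilde G_{k-s}$ in $(y-x)U_K(y)$ is $o(k^{-s})$ for $k\ge K+2$. It is $O(K^{-s})$ for $k=K,K+1$, and zero for smaller $k$. Therefore $\|(y-x)U_K\|=o(\|U_K\|)$, and the probability densities $U_K^2\tilde w/\|U_K\|^2$ concentrate at $x$. It follows that $\langle\mu_1,|U_K|\rangle=o(\|U_K\|)$ and
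\[
\langle\mu\psi^{(s)},U_K\rangle^2\le L^2\int\mu^2\tilde w^2U_K^2\sim L^2\mu(x)^2\tilde w(x)\|U_K\|^2 .
\]
After division by $\mu(x)^2$, this is the right-hand side of (\ref{e:lagb}).

(ii) Let $P_k$ be the Jacobi polynomial $P_k^{(\alpha,\alpha)}$, for which $\max_{[-1,1]}|P_k|\le Ck^\alpha$. For $\rho>-1$, Rodrigues' formula gives
\[
\int_{-1}^1(1-y)^\rho(1+y)^\alpha P_k\,\d y=2^{\rho+\alpha+1}\frac{(\alpha-\rho)_k\,\Gamma(\rho+1)\Gamma(k+\alpha+1)}{k!\,\Gamma(k+\alpha+\rho+2)},
\]
where $(\cdot)_k$ is the rising factorial. This is $O(k^{\alpha-2\rho-2})$. For $\rho=b$ it has exactly this order, because $\alpha-b$ is not a nonpositive integer.

Let $\varphi_*$ be the density proportional to $(1-y)^b(1+y)^{\alpha+l}$, with an integer $l\ge q+s+1$. Expanding $(1+y)^l$ in powers of $1-y$ gives $|\int\varphi_*P_k|\asymp k^{\alpha-2b-2}$. For a small fixed $t>0$, both $\varphi_0$ and $(1-t)\varphi_0+t\varphi_*$ lie in $\F_d$. With $k=K_n+1$, one of them, say $\varphi$, has $|\int\varphi P_k|\ge ck^{\alpha-2b-2}$. But $\int\hat\varphi_nP_k=0$. So $\|\hat\varphi_n-\varphi\|_{L^2}^2\ge ck^{-4b-4}$, and $4b+4=8-8d$. \qed

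\section{Appendix B. Proofs of Lemmas \ref{l:Q}--\ref{l:tv}}

\noindent{\sc Proof of Lemma \ref{l:Q}.} In (i) and (ii) it suffices to take $p=2$. Put
\[
M(\lambda)=\int_{-1}^1\frac{\varphi(y)\,\d y}{(1-y^2)|1-y\e^{\i\lambda}|}.
\]
Apply the identity $\sum_{j\ge1}\min(j,n)z^j=z(1-z^n)(1-z)^{-2}$ with $z=y\e^{\i\lambda}$ under the integrals in (\ref{e:cov}). Since $|1-z|\ge|\sin\lambda|$, we get
\begin{equation}\label{e:bias}
|\E I_n(\lambda)-f(\lambda)|\le\frac{CM(\lambda)}{n|\sin\lambda|}.
\end{equation}
Summing two geometric series gives $|\sum_{t=1}^n\sigma(t-t')\e^{\i t\lambda}|\le4M(\lambda)$ for $1\le t'\le n$. By Parseval's identity, the function $c_n(\lambda,\lambda')=(2\pi n)^{-1}\sum_{t,t'}\sigma(t-t')\e^{\i t\lambda-\i t'\lambda'}$ then satisfies $\int|c_n|^2\d\lambda'\le CM(\lambda)^2/n$. Hence, for real even $\eta$,
\begin{equation}\label{e:var}
\Var\int\eta I_n=2\iint\eta(\lambda)\eta(\lambda')|c_n|^2\le2\iint\eta(\lambda)^2|c_n|^2\le\frac Cn\int\eta^2M^2 .
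\end{equation}

Always $M\le C/|\sin\lambda|$. Also $\int M\le C$, because $\varphi\le Cw_d$ and $\int|1-y\e^{\i\lambda}|^{-1}\d\lambda\le C\log(2/(1-|y|))$. This proves (ii).

Let $|\lambda|\le\pi/2$. Then $|1-y\e^{\i\lambda}|$ is at least $1$ for $y\le0$, and at least $\max(1-y,|\sin\lambda|)$ for $y>0$. So $M\le C|\sin\lambda|^{-2d}$ there. Consequently, for every $\lambda$, with $v=v(\lambda)=u_0+t$,
\[
M\le C(\e^{2dv}+\e^{-v})\le Cr_0^{b-1}\e^{|t|},\qquad|\sin\lambda|\le2r_0\e^{|t|}.
\]
We have $|\eta_{H,u_0}|\le2A\e^{-t^2}$ and $|\d\lambda|=|\sin\lambda|\d t$. Thus (\ref{e:bias}) bounds the bias of $Q_n(H,u_0)$ by $CAr_0^b/(nr_0)$, and (\ref{e:var}) bounds its variance by $CA^2r_0^{2b}/(nr_0)$. Since $nr_0\ge1$, Proposition~\ref{p:conv} gives (i).

The bound for $\hat\sigma^2$ is (ii) with $\eta=2\sin^2\lambda$. Further, $\hat\sigma^2\ge(2n)^{-1}\sum_{1\le k\le n/4}(X_{4k}-X_{4k-2})^2$, and these differences have covariance matrix at least $I/2$. So $\hat\sigma^2$ stochastically dominates $\chi^2_{[n/4]}/(4n)$. Each of its negative moments is therefore bounded for large $n$, and H\"older's inequality completes (iii). \qed

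\noindent{\sc Proof of Lemma \ref{l:root}.} We use a variant of Prony's method. Let $H_0(t)=\e^{-t^2}$ and $Z_k=Q_n(H_0,k-\log h)$ for $0\le k\le s$. Put $A_j=a_jh^{b+j}$ and $\Lambda(z)=\sqrt\pi\,\e^{z^2/4}$. By Lemmas~\ref{l:exp} and~\ref{l:Q},
\begin{equation}\label{e:prony}
Z_k=\sum_{j<s}A_j\Lambda(b+j)\e^{-(b+j)k}+h^b\xi_k,
\end{equation}
where $\xi=\max_k|\xi_k|$ satisfies $\|\xi\|_p\le C_p\epsilon_n$ for every $p$.

For $\beta\in B$, let $\Pi_\beta(z)=\prod_{j<s}(z-\e^{-\beta-j})=\sum_k\pi_k(\beta)z^k$. Define $\hat b$ as the smallest minimizer over $B$ of $|\Psi(\beta)|$, where
\[
\Psi(\beta)=\sum_{k=0}^s\pi_k(\beta)Z_k=\sum_{j<s}A_j\Lambda(b+j)\Pi_\beta(\e^{-b-j})+O(h^b\xi).
\]
Since $B$ has length less than one, $|\Pi_\beta(\e^{-b})|\ge c|\beta-b|$. For all $j<s$ we have $|\Pi_\beta(\e^{-b-j})|\le C|\beta-b|$. Moreover $A_0\ge\kappa h^b$, while $|A_j|\le Ch^{b+1}$ for $j\ge1$. Thus
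\[
|\Psi(\beta)|\ge ch^b|\beta-b|-Ch^b\xi,\qquad|\Psi(b)|\le Ch^b\xi,
\]
and so $|\hat b-b|\le C\xi$.

Define $\hat A_j$ by solving the first $s$ equations (\ref{e:prony}), with $\hat b$ in place of $b$ and without the errors. The matrix is a Vandermonde matrix times an invertible diagonal one. It is Lipschitz in $\hat b\in B$ and has a uniformly bounded inverse. Hence $|\hat A_j-A_j|\le Ch^b\xi$.

Put $\hat a_j=\hat A_jh^{-\hat b-j}$ and $l=\nu|\log(r/h)|$. Since $\hat b=b$ when $\nu=0$,
\[
|\hat a_jr^{\hat b+j}-a_jr^{b+j}|\le Cr^b(r/h)^j(1+l)\,\xi\,\e^{l|\hat b-b|}.
\]
The last factor has bounded moments of every order. Indeed, $l=O(\log n)$, $|\hat b-b|\le1$, and by Markov's inequality the probability of $|\hat b-b|>1/\log n$ decays faster than any power of $n$. The stated homogeneity is clear from the construction. \qed

\noindent{\sc Proof of Lemma \ref{l:tv}.} Let $f_0$ and $f_0+f_\Delta$ be given by (\ref{e:cov}) for $\varphi_0$ and $\tilde\varphi$. By (\ref{e:conv}) and (\ref{e:small}),
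\[
|m-1|=\Big|\int2\sin^2\lambda\,f_\Delta\,\d\lambda\Big|=\frac1\pi\Big|\int(\Delta*\sech)(v)\sech^2v\,\d v\Big|\le C\theta r_0^{b+3/4}\le C\theta r_0^{1/2}.
\]

Write $\Sigma(g)$ for the $n\times n$ matrix with entries $\int\e^{\i(j-k)\lambda}g\,\d\lambda$, and put $\Sigma_0=\Sigma(f_0)$. For $0\le y\le1$ we have $|1-y\e^{\i\lambda}|^2\le(1-y)^2+\lambda^2$. Integrating over $1-y\le|\lambda|/\pi$ shows that $f_0\ge cg_0$, where $g_0=|\lambda|^{-2d}$. Therefore, in Hilbert--Schmidt norm,
\[
\mathcal D:=\|\Sigma_0^{-1/2}\Sigma(f_\Delta)\Sigma_0^{-1/2}\|_{\rm HS}\le C\|\Sigma(g_0)^{-1/2}\Sigma(f_\Delta)\Sigma(g_0)^{-1/2}\|_{\rm HS}.
\]
The last matrix represents multiplication by $f_\Delta/g_0$, compressed to the span of $\e^{\i\lambda},\dots,\e^{\i n\lambda}$ in $L^2(g_0)$. If $(e_k)$ is an orthonormal basis of this span, Bessel's inequality gives
\[
\mathcal D^2\le C\int f_\Delta^2\,g_0^{-1}\sum_k|e_k|^2\,\d\lambda .
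\]
Now $\sum_k|e_k(\lambda)|^2$ is the squared norm of evaluation at $\lambda$ on the span. The Dirichlet kernel reproduces the span, and $|\cdot|^{2d}$ is subadditive. So the Cauchy--Schwarz inequality gives
\[
\sum_k|e_k(\lambda)|^2\le C\int_{-\pi}^\pi\min(n^2,\omega^{-2})(|\lambda|^{2d}+|\omega|^{2d})\d\omega\le Cn(|\lambda|^{2d}+n^{-2d}).
\]
Using (\ref{e:conv}), $n^{-1}\le r_0$ and $\lambda=2\arctan\e^{-v}$, we obtain
\[
\mathcal D^2\le Cn\int(\Delta*\sech)^2(v)\,\Theta(v)\,\d v,\qquad\Theta(v)=\lambda^{2d}(\lambda^{2d}+r_0^{2d})\cosh v .
\]
The weight $\Theta(v)$ is at most $Cr_0^{2d}\e^{bv}$ for $v\ge u_0$, at most $C\e^{(2b-1)v}$ for $u_*\le v<u_0$, and at most $C\e^{-v}$ for $v<u_*$. In all three cases
\[
\Theta(u_0+t)\le Cr_0^{1-2b}\max(\e^{bt},\e^{-t}).
\]
So (\ref{e:small}) yields $\mathcal D\le C\theta(nr_0)^{1/2}$.

We may assume that $\theta(nr_0)^{1/2}$ is small, since otherwise the claim is trivial. Let $\Sigma_1=(\Sigma_0+\Sigma(f_\Delta))/m$. The eigenvalues $1+z_i$ of $\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}$ satisfy
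\[
\Big(\sum_iz_i^2\Big)^{1/2}\le m^{-1}\big(\mathcal D+\sqrt n\,|m-1|\big)\le C\theta(nr_0)^{1/2}\le\frac12 .
\]
The Kullback--Leibler divergence of the two laws is $\frac12\sum_i(z_i-\log(1+z_i))\le\frac12\sum_iz_i^2$. Pinsker's inequality finishes the proof. \qed

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Belomestny, D. and Goldenshluger, A. (2020). Nonparametric density estimation from observations with multiplicative measurement errors. {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 56. arXiv:1709.00629.
\item Butucea, C. and Tsybakov, A. B. (2008). Sharp optimality in density deconvolution with dominating bias, I, II. {\em Theory Probab. Appl.}, 52. arXiv:math/0409471.
\item Celov, D., Leipus, R. and Philippe, A. (2010). Asymptotic normality of the mixture density estimator in a disaggregation scheme. {\em J. Nonparametr. Stat.}, 22. arXiv:0802.0817.
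\item Efromovich, S. (1997). Density estimation for the case of supersmooth measurement error. {\em J. Amer. Statist. Assoc.}, 92:526--535.
\item Fuoss, R. M. and Kirkwood, J. G. (1941). Electrical properties of solids. VIII. {\em J. Amer. Chem. Soc.}, 63:385--394.
\item Giraitis, L., Robinson, P. M. and Samarov, A. (1997). Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. {\em J. Time Ser. Anal.}, 18:49--60.
\item Granger, C. W. J. (1980). Long memory relationships and the aggregation of dynamic models. {\em J. Econometrics}, 14:227--238.
\item Janson, S. (1997). {\em Gaussian Hilbert Spaces}. Cambridge University Press.
\item Leipus, R., Oppenheim, G., Philippe, A. and Viano, M.-C. (2006). Orthogonal series density estimation in a disaggregation scheme. {\em J. Statist. Plann. Inference}, 136:2547--2571.
\item Leipus, R., Philippe, A., Puplinskait\.e, D. and Surgailis, D. (2013). Aggregation and long memory: recent developments. arXiv:1306.3301.
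\item Oppenheim, G. and Viano, M.-C. (2004). Aggregation of random parameters Ornstein--Uhlenbeck or AR processes: some convergence results. {\em J. Time Ser. Anal.}, 25:335--350.
\item Philippe, A., Puplinskait\.e, D. and Surgailis, D. (2014). Contemporaneous aggregation of triangular array of random-coefficient AR(1) processes. {\em J. Time Ser. Anal.}, 35. arXiv:1302.4815.
\item Rebafka, T. and Roueff, F. (2015). Nonparametric estimation of the mixing density using polynomials. {\em Math. Methods Statist.}, 24. arXiv:1002.4516.
\item Roueff, F. and Ryd\'en, T. (2005). Nonparametric estimation of mixing densities for discrete distributions. {\em Ann. Statist.}, 33:2066--2108.
\item Szeg\H o, G. (1975). {\em Orthogonal Polynomials}, 4th edition. American Mathematical Society.
\end{list}

\end{document}
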